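# OPTIMAL SYMMETRIC PRECONDITIONING OF THE EXTENDED KACZMARZ ALGORITHM FOR MATRICES OF BOUNDED RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pelican and Popa precondition the extended Kaczmarz algorithm by Kovarik's approximate orthogonalization. In this paper we determine what can be achieved by an arbitrary symmetric positive definite preconditioner that preserves the least-squares solutions. Consider matrices with at most $m$ rows, at most $n$ columns and rank at most $r$, where $m\ge n\ge10$ and $r\ge5$ is fixed. We prove that the best such preconditioner needs, in the worst case, of order $m^{2/3}n^{1/3}$ iterations per digit for fixed relaxation parameters, and of order $m^{2/5}n^{1/10}$ for the best stationary parameters in $(0,2)$. For Kovarik's preconditioners the corresponding orders are $m$ and $m^{1/2}$. The improvement comes from making one singular value large, and we prove that such ill-conditioning is necessary. The last section treats a first kind integral equation.

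**AMS Subject Classification:** 65F08, 65F10, 65F20.

**Key words and phrases:** least-squares problems, Kaczmarz's iteration, relaxation parameters, optimal preconditioning, lower bounds.

## 1 The extended Kaczmarz method and its preconditioners

Let $A$ be a real matrix without zero rows or columns. We write $A^t$, $A^+$, $R(A)$, $N(A)$ for its transpose, pseudoinverse, range and null space, and $\kappa(A)$ for the ratio of its largest and smallest nonzero singular values. Norms are Euclidean or spectral, $\rho$ is the spectral radius, and $P_X$ is the orthogonal projection onto $X$. The set of minimizers of $\|Ax-b\|$ is $LSS(A;b)$, and $x_{LS}=A^+b$. We denote by $\mathcal M(m,n,r)$ the set of such matrices with at most $m$ rows, at most $n$ columns and rank at most $r$.

The *sweep* with parameter $\omega\in(0,2)$ over a list of nonzero vectors $v_1,\dots,v_m$ is the linear map $x_0\mapsto x_m$ given by

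$$x_i=x_{i-1}-\omega d_i\frac{v_i}{\|v_i\|},\qquad d_i=\frac{\langle x_{i-1},v_i\rangle}{\|v_i\|}.\tag{1}$$

The norms $\|x_i\|$ do not increase, and

$$\|x_0\|^2-\|x_m\|^2=\omega(2-\omega)D^2,\qquad D^2=\sum_i d_i^2.\tag{2}$$

Let $\tilde Q$ be the sweep over the rows of $A$ with parameter $\omega$, restricted to $R(A^t)$. Let $\tilde\Phi$ be the sweep over the columns with parameter $\alpha\in(0,2)$, restricted to $R(A)$.

Popa's extended Kaczmarz algorithm [9] starts from $x^0$ and $y^0=b$. It obtains $y^{k+1}$ from $y^k$ by a column sweep. It then obtains $x^{k+1}$ from $x^k$ by one relaxed Kaczmarz cycle for $Ax=b-y^{k+1}$. The error $e^k=x^k-P_{N(A)}x^0-x_{LS}$ satisfies

$$e^{k+1}=\tilde Qe^k-(I-\tilde Q)A^+\tilde\Phi^{k+1}Ax_{LS}.\tag{3}$$

Both $\tilde Q$ and $\tilde\Phi$ have norm less than one (see Proposition 2), so $(I-\tilde Q)A^+$ is injective on $R(A)$. Hence the largest value of $\limsup\|e^k\|^{1/k}$ over all $b$ and $x^0$ is $\max\{\rho(\tilde Q),\rho(\tilde\Phi)\}$. We therefore measure the number of iterations per digit by

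$$\mathrm{It}(A;\alpha,\omega)=\frac1{1-\max\{\rho(\tilde Q),\rho(\tilde\Phi)\}}.\tag{4}$$

In algorithm **A1** of Pelican and Popa [8], the matrix is scaled so that $\|A\|<1$ and then replaced by an iterate $A_k$ of one of Kovarik's methods [4]. A Kovarik step keeps the singular vectors and applies to the singular values one of the maps

$$f(s)=s\sum_{j=0}^{q}4^{-j}\binom{2j}{j}(1-s^2)^j,\qquad f(s)=\frac{2s}{1+s^2}.$$

These are increasing maps of $[0,1]$ onto itself with $f(s)/s$ decreasing, so $\kappa(A_k)\le\kappa(A)$. The iterates tend to $A_\infty=[(AA^t)^{1/2}]^+A$, for which $\kappa(A_\infty)=1$.

The convergence proofs in [8] use the fact that the preconditioners are symmetric positive definite (SPD) and preserve the solution set. We take these two properties as a definition. An SPD matrix $\Gamma$ is *admissible* for $A$ if

$$LSS(\Gamma A;\Gamma b)=LSS(A;b)\quad\text{for all }b.$$

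**Proposition 1** *Write $A=UW^t$, where $U$ has orthonormal columns and $W$ has full column rank.*

*(i) The matrices $\Gamma A$ with $\Gamma$ admissible are exactly the matrices $B=UGW^t$ with $G$ SPD. They include all $A_k$, $0\le k\le\infty$.*

*(ii) For every SPD matrix $T$, one of them satisfies $BB^t=UT^2U^t$.*

**Proof.** The two systems of normal equations are $A^t\Gamma^2(Ax-b)=0$ and $A^t(Ax-b)=0$. They are equivalent for all $b$ if and only if $N(A^t\Gamma^2)=N(A^t)$. This says that $R(A)$ is invariant under $\Gamma^2$, or equivalently under $\Gamma$. Thus $\Gamma U=UG$ with $G$ SPD, and every such $G$ occurs. If $U$ consists of left singular vectors, each $A_k$ corresponds to a diagonal $G$.

For (ii), put $S=(W^tW)^{1/2}$ and $G=S^{-1}(ST^2S)^{1/2}S^{-1}$. Then $GS^2G=T^2$. ∎

The next estimate is of a standard type; compare Mandel [5] and Dai and Schön [2].

**Proposition 2** *For $A\in\mathcal M(m,n,r)$,*

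$$\frac1{1-\|\tilde Q\|^2}\le\frac{\kappa(A)^2(1+\omega\sqrt m)^2}{\omega(2-\omega)},\qquad \frac1{1-\|\tilde\Phi\|^2}\le\frac{\kappa(A)^2(1+\alpha\sqrt n)^2}{\alpha(2-\alpha)}.\tag{5}$$

**Proof.** Let $v_i$ be the rows of $A$ and let $x_0\in R(A^t)$. By (1),

$$\langle x_0,v_i\rangle=d_i\|v_i\|+\omega\sum_{j<i}d_j\,\frac{\langle v_j,v_i\rangle}{\|v_j\|}.$$

For each $j$, the vector $(\langle v_j,v_i\rangle/\|v_j\|)_{i>j}$ has norm at most $\|A\|$. Therefore $\|Ax_0\|\le\|A\|(1+\omega\sqrt m)D$, and so $\|x_0\|\le\kappa(A)(1+\omega\sqrt m)D$. Now use (2). The second estimate is the first one applied to $A^t$. ∎

**Remark 1** No rate is proved in [8]. Rates for the cyclic sweep over a given matrix were obtained in [2], [5], by Oswald and Zhou [7], by Sun and Ye [10], and recently by Yu and Diakonikolas [11]. These works do not optimize over preconditioners. For the randomized method, orthonormalization optimizes the standard convergence bound; see Katrutsa and Oseledets [3]. One might therefore expect $A_\infty$ to be optimal for the cyclic method as well.

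We shall prove that it is not. For fixed $r\ge5$ and $m\ge n\ge10$, the worst-case orders of (4) on $\mathcal M(m,n,r)$ are as follows.

| Preconditioner | Fixed $\alpha,\omega$ | Best $\alpha,\omega$ |
|---|---|---|
| Kovarik, best number of steps | $m$ | $m^{1/2}$ |
| Best admissible | $m^{2/3}n^{1/3}$ | $m^{2/5}n^{1/10}$ |

The second line is the main result. To our knowledge, both its upper and its lower bounds are new.

## 2 Preconditioning by stretching one direction

We shall use Proposition 1(ii) with

$$T=I+(K-1)\varphi\varphi^t,\qquad \|\varphi\|=1,\quad K\ge1.\tag{6}$$

For a typical $\varphi$, all but about $m/K$ rows become nearly parallel to $\varphi$. Such rows hardly move the component of the error in $\varphi^\perp$, so this component undergoes a much shorter sweep. The difficulty is to choose $\varphi$ so that the shorter sweep still acts on every direction of $\varphi^\perp$.

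The *width* of a compact set $Z$ of unit vectors in $\mathbb R^r$ is

$$\min_{\|f\|=1}\ \max_{u\in Z}|\langle f,u\rangle|.$$

Suppose that the width is at least $\sigma>0$. As in Auerbach's lemma, choose $w_1,\dots,w_r\in Z$ whose determinant has maximal modulus. By Cramer's rule, every element of $Z$ is a combination of the $w_j$ with coefficients in $[-1,1]$. Hence $\{w_1,\dots,w_r\}$ has width at least $\sigma/r$. Define the caps

$$\Omega_j=\{u:\ \|u\|=1,\ \operatorname{dist}(u,\mathbb Rw_j)\le\eta\},\qquad \eta=\frac{\sigma}{4r}.\tag{7}$$

Each $w_j$ is at distance at least $4\eta$ from the span of the others, and each point of $\Omega_j$ is within $2\eta$ of $w_j$ or $-w_j$. It follows that the caps are pairwise disjoint, and that a set meeting all of them has width at least $2\eta$.

**Lemma 1** *For $r\ge2$ and $\sigma\in(0,1]$ there are $p,L>0$ with the following property. Let $\gamma$ be a continuous path on the unit sphere of $\mathbb R^r$, of width at least $\sigma$. Then a uniformly distributed unit vector $\varphi$ satisfies, with probability at least $p$,*

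$$\operatorname{dist}(y,\mathbb R\varphi)\le L\max\{|\langle y,z\rangle|:\ z\text{ on }\gamma,\ z\perp\varphi\}\quad\text{for all }y\in\mathbb R^r.\tag{8}$$

Note that $p$ and $L$ do not depend on the length of the path.

**Proof.** Let vol denote the volume of the parallelepiped spanned by a list of vectors. We first show, by induction on $r\ge1$, that there are $\delta,\beta\in(0,1]$, depending only on $r$ and $\sigma$, a unit vector $\psi$, and closed parameter intervals $I_1,\dots,I_{r-1}$ such that

(a) on each $I_j$, the function $\langle\psi,\gamma(t)\rangle$ takes a value $\ge\delta$ and a value $\le-\delta$;

(b) $\operatorname{vol}(\gamma(t_1),\dots,\gamma(t_{r-1}))\ge\beta$ whenever $t_j\in I_j$.

For $r=1$ there are no intervals, and we take $\delta=\beta=1$.

Let $r\ge2$, let $\gamma$ be defined on $[0,1]$, and form the caps (7) for its image. Let $z=\gamma(t_z)$ be the centre $w_j$ of the last cap to be reached, and let $t_*$ be the first time this cap is entered. The caps are disjoint, so $t_*>0$. On $[0,t_*]$ the path stays at distance at least $\eta$ from $\mathbb Rz$; in particular $t_z>t_*$. This part of the path meets all the caps.

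Put $P=P_{z^\perp}$. The path $P\gamma/\|P\gamma\|$ on $[0,t_*]$ thus has width at least $2\eta$ in $z^\perp$. The induction hypothesis gives $\delta',\beta'$, a unit vector $\psi'\perp z$, and intervals $I_1,\dots,I_{r-2}\subset[0,t_*]$.

Set $\beta=\eta^{r-1}\beta'/2$. For $t_j\in I_j$,

$$\operatorname{vol}(\gamma(t_1),\dots,\gamma(t_{r-2}),z)\ge\eta^{r-2}\beta'\ge2\beta.$$

Since $\|\gamma(t_*)-z\|\ge\eta>\beta$, there is a last time $t'<t_z$ with $\|\gamma(t')-z\|=\beta$. Take $I_{r-1}=[t',t_z]$. On this interval $\|\gamma-z\|\le\beta$. The volume above is 1-Lipschitz in its last argument, so (b) holds.

We have $\|P\gamma(t')\|\ge\beta/2$. Changing the sign of $\psi'$ if necessary, assume that $\langle\psi',\gamma(t')\rangle\ge0$, and put

$$\psi''=\psi'+\frac{\delta'}2\,\frac{P\gamma(t')}{\|P\gamma(t')\|}-\frac{\delta'\beta}8\,z.$$

Then $\langle\psi'',\gamma\rangle$ equals $-\delta'\beta/8$ at $t_z$ and is at least $\delta'\beta/8$ at $t'$. On each earlier interval, the two values supplied by the induction hypothesis keep their signs. Their moduli are at least $\eta\delta'/2-\delta'\beta/8\ge\delta'\beta/8$. Since $0<\|\psi''\|\le2$, (a) holds with $\psi=\psi''/\|\psi''\|$ and $\delta=\delta'\beta/16$. This completes the induction.

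Let $p$ be the probability that $\|\varphi-\psi\|<\delta$. For such a $\varphi$, (a) gives points $z_j\in\gamma(I_j)$ orthogonal to $\varphi$. By (b), they form a basis of $\varphi^\perp$ whose dual basis vectors have norm at most $1/\beta$. Hence (8) holds with $L=r/\beta$. ∎

For a small relaxation parameter we need a discrete version that tolerates a set of exceptional rows.

**Lemma 2** *For $r\ge1$ and $\sigma\in(0,1]$ there is $C$ with the following property. Let $u_1,\dots,u_m$ be unit vectors in $\mathbb R^r$ forming a set of width at least $\sigma$. Let $K\ge1$, and let $q\ge1$ be an integer. Then there is a unit vector $\varphi$ such that, with $\varphi_i=\langle\varphi,u_i\rangle$:*

*(i) $\displaystyle\sum_i\frac1{1+K^2\varphi_i^2}\le C\Big(\frac mK+q\Big)$.*

*(ii) Let $J$ be any set of at most $q$ indices, all with $\varphi_i\ne0$. If $y\in\mathbb R^r$, $\xi_1,\dots,\xi_m\in\mathbb R$ and $\varepsilon\ge0$ satisfy*

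$$|\xi_i-\xi_j|\le\varepsilon\ \text{ for }|i-j|\le q,\qquad |\langle y,u_i\rangle+\xi_i\varphi_i|\le\varepsilon\ \text{ for }i\notin J,\tag{9}$$

*then $\operatorname{dist}(y,\mathbb R\varphi)\le C\varepsilon$.*

**Proof.** We use induction on $r$. For $r=1$, take $\varphi=1$. For $r\ge2$, form the caps (7) for $\{u_1,\dots,u_m\}$. Take $p,L$ from Lemma 1 for the width $2\eta$, and put $M=\lceil6/p\rceil$.

*Case 1: every cap contains $u_i$ for at least $Mq$ indices $i$.* For $s=1,\dots,Mq$, let $J_s$ consist of all indices congruent to $s$ modulo $Mq$, together with the $s$-th index belonging to each cap. An index lies in at most two of these sets. Consecutive elements of $J_s$ differ by at most $Mq$.

Choose signs for the vectors $u_i$, $i\in J_s$, so that consecutive ones have nonnegative scalar product, and join them in order by shortest arcs. The resulting path $\gamma_s$ meets every cap, so its width is at least $2\eta$. Each of its points has the form $au_i+bu_j$, where $i,j$ are consecutive in $J_s$ and $|a|,|b|\le1$.

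For a uniformly distributed $\varphi$, each $\varphi_i$ has a bounded density on $[-1/2,1/2]$. The sum in (i) therefore has expectation at most $c_rm/K$, where $c_r$ depends only on $r$. By Markov's inequality, it exceeds $2c_rm/(pK)$ with probability at most $p/2$. So, for each $s$, this bound and (8) for $\gamma_s$ hold together with probability at least $p/2$. By averaging, we can fix a $\varphi$ that satisfies (i), and satisfies (8) for at least $Mqp/2\ge3q$ values of $s$.

Now let $J,y,\xi_i$ be as in (ii). The set $J$ meets at most $2q$ of the $J_s$. Hence (8) holds for some $s$ with $J_s\cap J=\emptyset$. If the point $z=au_i+bu_j$ of $\gamma_s$ is orthogonal to $\varphi$, then $a\varphi_i+b\varphi_j=0$, and so

$$\langle y,z\rangle=a\big(\langle y,u_i\rangle+\xi_i\varphi_i\big)+b\big(\langle y,u_j\rangle+\xi_j\varphi_j\big)+a\varphi_i(\xi_j-\xi_i).$$

Since $|i-j|\le Mq$, we have $|\xi_j-\xi_i|\le M\varepsilon$. Thus $|\langle y,z\rangle|\le(M+2)\varepsilon$, and (8) gives (ii).

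*Case 2: some cap, with centre $z$, contains $u_i$ for fewer than $Mq$ indices.* Delete these indices. For the remaining ones, in their original order, put $u_i'=Pu_i/\|Pu_i\|$, where $P=P_{z^\perp}$. Here $\|Pu_i\|\ge\eta$. The other centres are retained, so the $u_i'$ have width at least $2\eta$ in $z^\perp$. The induction hypothesis gives $\varphi\perp z$ and a constant $C'$.

Write $\varphi_i'=\langle\varphi,u_i'\rangle=\varphi_i/\|Pu_i\|$. Then $|\varphi_i|\ge\eta|\varphi_i'|$, so the sum in (i) is at most $Mq+\eta^{-2}C'(m/K+q)$.

Assume (9). The vector $z$ is one of the $u_i$, and its index is not in $J$ because $\varphi\perp z$. Hence $|\langle y,z\rangle|\le\varepsilon$. For each retained $i\notin J$ it follows that

$$|\langle Py,u_i'\rangle+\xi_i\varphi_i'|\le2\varepsilon/\eta.$$

Two indices at most $q$ apart in the shortened list are at most $(M+1)q$ apart in the original one. The corresponding values of $\xi$ therefore differ by at most $(M+1)\varepsilon$. The induction hypothesis yields

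$$\operatorname{dist}(y,\mathbb R\varphi)\le\varepsilon+\operatorname{dist}(Py,\mathbb R\varphi)\le\varepsilon+C'\max\{2/\eta,\,M+1\}\,\varepsilon.\qquad∎$$

**Theorem 1** *For every $r$ there is a constant $C_r$ such that the following holds. For any $A\in\mathcal M(m,n,r)$, $\omega\in(0,2)$ and $K\ge1$, there is an admissible $\Gamma$ with $\kappa(\Gamma A)\le K$ for which the row sweep of $\Gamma A$ satisfies*

$$\frac1{1-\|\tilde Q\|^2}\le\frac{C_r}{2-\omega}\Big(\frac{\omega m}K+\frac1\omega+K^2\Big).\tag{10}$$

**Proof.** We may assume that $A=UW^t$ has exactly $m$ rows and rank $r$. Let $u_1,\dots,u_m$ be the normalized rows of $U$. The squared row norms of $U$ add up to $r$, and $\|Uf\|=\|f\|$ for all $f$. Hence the $u_i$ have width at least $r^{-1/2}$.

Take $\varphi$ from Lemma 2 with $q=\lceil1/\omega\rceil$, so that $1\le\omega q\le3$. Define $T$ by (6) and take $B=\Gamma A$ from Proposition 1(ii). Then $\kappa(B)\le K$. The rows of $B$ have the same Gram matrix as positive multiples of the vectors $v_i=Tu_i$, so it suffices to estimate the sweep (1) over these vectors.

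Since $\|v_i\|^2=1+(K^2-1)\varphi_i^2\ge(1+K^2\varphi_i^2)/2$, Lemma 2(i) gives

$$S:=\sum_i\|v_i\|^{-2}\le2C(m/K+q).\tag{11}$$

Put $y_i=P_{\varphi^\perp}x_i$ and $\xi_i=K\langle x_{i-1},\varphi\rangle$. Then $Tx_{i-1}=y_{i-1}+\xi_i\varphi$, and therefore

$$\langle y_{i-1},u_i\rangle+\xi_i\varphi_i=d_i\|v_i\|.\tag{12}$$

We have $\|P_{\varphi^\perp}v_i\|\le1$. By (1) and the Cauchy–Schwarz inequality,

$$\|y_i-y_0\|\le\omega\sqrt S\,D,\qquad |\xi_i-\xi_j|\le\omega K\sqrt q\,D\quad\text{for }|i-j|\le q.\tag{13}$$

Let $J$ be the set of indices with $\varphi_i\neq0$ and $|d_i|>D/\sqrt q$. It has at most $q$ elements. If $\varphi_i=0$, then $\|v_i\|=1$, and the right side of (12) has modulus at most $D$. For the other indices outside $J$, its modulus is at most $KD/\sqrt q\le\omega K\sqrt q\,D$. Thus (9) holds for $y=y_0$ with

$$\varepsilon=D\big(1+\omega\sqrt S+\omega K\sqrt q\big).$$

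Since $y_0\perp\varphi$, Lemma 2(ii) gives $\|y_0\|\le C\varepsilon$. By (13), $\|y_i\|\le(C+1)\varepsilon$ for every $i$.

Choose $i$ with $|\varphi_i|\ge r^{-1/2}$. By (12),

$$|\langle x_{i-1},\varphi\rangle|=|\xi_i|/K\le\sqrt r\,(D+\|y_{i-1}\|).$$

Hence $\|x_m\|\le\|x_{i-1}\|\le C''\varepsilon$, where $C''$ depends only on $r$. Using (2), (11) and $\omega q\le3$, we obtain

$$\|x_0\|^2\le\|x_m\|^2+D^2\le C_rD^2\Big(1+\frac{\omega^2m}K+\omega K^2\Big).$$

A second application of (2) gives (10). ∎

**Remark 2** The estimates (5) and (10) concern norms, so they also control the initial iterations. If $\lambda=\max\{\|\tilde Q\|,\|\tilde\Phi\|\}$ for the preconditioned matrix, then (3) gives $\|e^k\|\le\lambda^k(\|e^0\|+2kK\|x_{LS}\|)$.

## 3 Lower bounds for all admissible preconditioners

In (10) and (5), stretching gains a factor $K$ in the row sweep and loses a factor $K^2$ in the column sweep. We now construct a matrix on which no admissible preconditioner has a better balance. Two familiar ideas enter: slowly turning rows give slow convergence, as is known from tomography [6], and a sweep followed by its reversal is symmetric [1].

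Let $\mathcal L=(v_1,\dots,v_\ell)$ be a list of nonzero vectors, $E$ its sweep restricted to its span, and $\theta_i$ the angle between $v_i$ and $v_{i+1}$. Put

$$g(\mathcal L)=1-\|E\|^2,\qquad\Theta(\mathcal L)=\sum_{i<\ell}\theta_i^2,\qquad\tau_\omega=\min\{\omega,2-\omega\}.$$

**Lemma 3** *(i) If $\mathcal L$ spans at least two dimensions, then $g(\mathcal L)\le2\Theta(\mathcal L)/\tau_\omega$.*

*(ii) If $\mathcal L$ consists of two independent vectors, then $g(\mathcal L)\le2\tau_\omega\Theta(\mathcal L)$. If it consists of one vector, then $g(\mathcal L)\le2\tau_\omega$.*

*(iii) If $\mathcal L$ is a concatenation of lists $\mathcal L_j$ whose spans form a direct sum, then $g(\mathcal L)\le g(\mathcal L_j)$ for every $j$.*

*(iv) The sweep over $\mathcal L$ followed by its reversal, restricted to the span, has spectral radius $1-g(\mathcal L)$.*

**Proof.** For (i), take a unit vector $x_0\perp v_1$ in the span. Then $d_1=0$. Since $\langle x_i,v_i\rangle/\|v_i\|=(1-\omega)d_i$ and $\|x_i\|\le1$,

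$$|d_{i+1}|\le(1-\tau_\omega)|d_i|+\theta_i.$$

Hence $D\le(1-\tau_\omega)D+\Theta(\mathcal L)^{1/2}$. Now use (2) and $\omega(2-\omega)\le2\tau_\omega$.

For two vectors, the same $x_0$ gives $D\le\theta_1$. For one vector, $g=\omega(2-\omega)$. This proves (ii).

For (iii), let $X$ and $E_j$ be the span and the sweep of $\mathcal L_j$. Let $X_-$ and $X_+$ be the spans of the earlier and the later lists. Take a unit vector $x\in X$ with $1-\|E_jx\|^2=g(\mathcal L_j)$. Because the sum $X_-+X+X_+$ is direct, it contains a vector $h$ with

$$h\perp X,\qquad x+h\perp X_-,\qquad E_jx+h\perp X_+.$$

The whole sweep maps $x+h$ to $E_jx+h$. The squared norm drops by $g(\mathcal L_j)$, and $\|x+h\|\ge1$.

Finally, the sweep in (iv) is $E^tE$. ∎

For $\ell\ge2$, let $t_1<\dots<t_\ell$ be equally spaced numbers with mean 0 and mean square 1. They lie in $[-\sqrt3,\sqrt3]$, and their spacing is $(12/(\ell^2-1))^{1/2}\le4/\ell$. Put

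$$a(t)=(1,\ t),\qquad c(t)=(t/4,\ 1).$$

Let $X_\ell$ and $Y_\ell$ be the $\ell\times2$ matrices with rows $a(t_i)/\sqrt\ell$ and $c(t_i)/\sqrt\ell$, respectively. Then $X_\ell^tX_\ell=I$ and $Y_\ell^tY_\ell=\operatorname{diag}(1/16,1)$. The two families of directions are separated:

$$\det(a(t),c(s))=1-ts/4\ge1/4\qquad\text{for }|t|,|s|\le\sqrt3.\tag{14}$$

**Lemma 4** *Let $F,H$ be injective linear maps from $\mathbb R^2$ into Euclidean spaces, with $\|Hz\|/4\le\|Fz\|\le\|Hz\|$ for all $z$. Let $\mathcal L$ be the list of images under $F$ of the rows of $X_\ell$, and $\mathcal L'$ the list of images under $H$ of the rows of $Y_{\ell'}$. Then*

$$\Theta(\mathcal L)^2\,\Theta(\mathcal L')\le\frac{(1024\pi)^2}{\ell^2\ell'},\qquad\Theta(\mathcal L)\le\frac{4\pi\kappa(F)}\ell.\tag{15}$$

**Proof.** Let $\Delta_F\le\Delta$ be the factors by which $F$ and $H$ multiply areas. Let $\mu$ and $\nu$ be the minima of $\|Ha(t)\|$ and $\|Hc(t)\|$ for $|t|\le\sqrt3$. Applying (14) to the two minimizers gives $\Delta\le4\mu\nu$.

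The vector $Fa(t)$ turns with angular speed $\Delta_F/\|Fa(t)\|^2$. This is at most $16\Delta/\mu^2$. It is also at most $\kappa(F)$, because $\|a(t)\|\ge1$. The vector moves along a line that misses the origin, so its total angle is less than $\pi$. Hence

$$\Theta(\mathcal L)\le\pi\max_i\theta_i\le\frac{4\pi}\ell\min\Big\{\frac{16\Delta}{\mu^2},\ \kappa(F)\Big\}.$$

The vector $Hc(t)$ turns with speed at most $\Delta/(4\nu^2)$, so $\Theta(\mathcal L')\le\Delta^2/(\ell'\nu^4)$. Consequently

$$\Theta(\mathcal L)^2\Theta(\mathcal L')\le\frac{(64\pi)^2}{\ell^2\ell'}\Big(\frac\Delta{\mu\nu}\Big)^4\le\frac{(1024\pi)^2}{\ell^2\ell'}.\qquad∎$$

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. For all $m,n\ge10$ there is $A\in\mathcal M(m,n,5)$, with $\|A\|=1/2$ and $\kappa(A)=4$, such that for every admissible $\Gamma$ and all $\alpha,\omega\in(0,2)$,*

$$\mathrm{It}(\Gamma A;\alpha,\omega)\ge c_0\max\Big\{(\tau_\omega m)^{2/3}\Big(\tau_\alpha n+\frac1{\tau_\alpha}\Big)^{1/3},\ \ \frac1{\tau_\omega},\ \ \frac{\tau_\omega m}{\kappa(\Gamma A)}\Big\}.\tag{16}$$

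**Proof.** Put $\ell=\lfloor(m-2)/4\rfloor$ and $\ell'=\lfloor(n-6)/2\rfloor$. Both are at least 2, and $\ell\ge m/7$, $\ell'\ge n/6$. Consider the block diagonal matrices with five columns

$$U_1=\operatorname{diag}(X_\ell,X_\ell,1),\qquad W_1=\operatorname{diag}(Y_{\ell'},Y_2,1).$$

Form $U$ by listing the rows of $U_1$, then listing them again in reverse order, and dividing by $\sqrt2$. Form $W$ from $W_1$ in the same way. Then

$$U^tU=I,\qquad W^tW=\operatorname{diag}(1/16,1,1/16,1,1).$$

The matrix $A=\frac12UW^t$ has the stated size, rank, norm and condition number.

By Proposition 1, $\Gamma A=UGW^t$ with $G$ SPD. Its rows are the images of the rows of $U$ under $WG$. Its columns are the images of the rows of $W$ under $UG$. Moreover,

$$\|UGz\|/4\le\|WGz\|\le\|UGz\|,\qquad\kappa(WG)=\kappa(\Gamma A).$$

Thus Lemma 4 applies to the restrictions of $WG$ and $UG$ to the coordinate plane of either of the first two blocks, and there $\kappa(F)\le\kappa(\Gamma A)$.

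Put $g_*=1/\mathrm{It}(\Gamma A;\alpha,\omega)$. By Lemma 3(iii) and (iv), $g_*$ is at most the value of $g$ for each of the three row blocks, with parameter $\omega$. The same holds for each of the three column blocks, with parameter $\alpha$.

In the first plane, use Lemma 3(i) twice for the rows and once for the columns. In the second plane, use Lemma 3(i) twice for the rows and Lemma 3(ii) for the two columns. With (15), this gives

$$g_*^3\le\frac{8(1024\pi)^2}{\tau_\omega^2\tau_\alpha\,\ell^2\ell'},\qquad g_*^3\le\frac{4(1024\pi)^2\,\tau_\alpha}{\tau_\omega^2\,\ell^2}.$$

Together these yield the first term in (16). The third row block gives $g_*\le2\tau_\omega$, which yields the second. Lemma 3(i) and the second inequality in (15) give $g_*\le8\pi\kappa(\Gamma A)/(\tau_\omega\ell)$, which yields the third. ∎

Theorems 1 and 2 together give the main result. The symbol $\asymp$ means equality up to factors independent of $m$ and $n$.

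**Corollary 1** *Fix $r\ge5$ and let $m\ge n\ge10$. Let $A$ range over $\mathcal M(m,n,r)$ and $\Gamma$ over the matrices admissible for $A$.*

*(i) For fixed $\alpha,\omega\in(0,2)$,*

$$\sup_A\ \inf_\Gamma\ \mathrm{It}(\Gamma A;\alpha,\omega)\asymp m^{2/3}n^{1/3}.$$

*(ii) If $\alpha,\omega\in(0,2)$ may also be chosen for each $A$, then*

$$\sup_A\ \inf_{\Gamma,\alpha,\omega}\ \mathrm{It}(\Gamma A;\alpha,\omega)\asymp m^{2/5}n^{1/10}.$$

*(iii) If $\Gamma A$ is restricted to the Kovarik iterates $A_k$, $0\le k\le\infty$, these orders become $m$ and $m^{1/2}$.*

*(iv) On the matrix of Theorem 2, a preconditioner attaining the order in (i) has $\kappa(\Gamma A)$ at least of order $(m/n)^{1/3}$. One attaining the order in (ii) has $\kappa(\Gamma A)$ at least of order $(m/n)^{1/5}$.*

**Proof.** For the upper bounds, use (10) for the rows, (5) for the columns, and the inequality $1/(1-\lambda)\le2/(1-\lambda^2)$ for $0\le\lambda<1$. In (i), take $K=(m/n)^{1/3}$, so that $m/K=nK^2=m^{2/3}n^{1/3}$. In (ii), take

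$$K=(m/n)^{1/5},\qquad\alpha=n^{-1/2},\qquad\omega=m^{-2/5}n^{-1/10},$$

so that $\omega m/K=1/\omega=K^2\sqrt n=m^{2/5}n^{1/10}$. In (iii), apply (5) to $A_\infty$, with $\alpha=n^{-1/2}$ and $\omega=m^{-1/2}$ in the second case.

For the lower bounds, use the matrix of Theorem 2. The first term in (16) proves (i). Since $\tau_\alpha n+1/\tau_\alpha\ge\sqrt n$, the cube of the first term times the square of the second gives

$$\mathrm{It}^5\ge c_0^5\,m^2\sqrt n,$$

which proves (ii). The last two terms give

$$\mathrm{It}\ge\frac{c_0\tau_\omega m}{\kappa(\Gamma A)},\qquad\mathrm{It}^2\ge\frac{c_0^2\,m}{\kappa(\Gamma A)}.$$

These prove (iv). They also prove (iii), because $\kappa(A_k)\le4$. ∎

**Remark 3** Symmetry of $\Gamma$ is a real restriction. If $A$ has full column rank, a further orthogonal factor turns $A_\infty$ into the identity followed by zero rows, which is a direct solution of the problem. Our results count iterations in the given order of rows and columns, with $\alpha$ and $\omega$ constant during the run. They do not include the cost of forming $\Gamma$.

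**Remark 4** The lower bounds do not depend on $r$, but our constant $C_r$ grows quickly with $r$. We do not know whether the upper bounds in Corollary 1(i) and (ii) hold uniformly in the rank.

## 4 A first kind integral equation

The test problem of [8] has the kernel

$$k(s,t)=\big(1+(2s-1)^2(2t-1)^2\big)^{-1/2},\qquad s,t\in[0,1].$$

It is discretized by collocation and the midpoint rule with 16 nodes $\zeta_l$. The resulting $m\times n$ matrix $A$ has rows $v(s_i)$, where $s_i=(i-1)/(m-1)$ and

$$v(s)_j=\frac1{16}\sum_{l=1}^{16}k(s,\zeta_l)\,k(\sigma_j,\zeta_l),\qquad\sigma_j=\frac{j-1}{n-1}.$$

Its rank is at most 16 for all $m$ and $n$, so the hypothesis of bounded rank holds. The improvement over Kovarik's preconditioning already occurs for this matrix.

**Proposition 3** *Fix $n\ge3$ and $\alpha,\omega\in(0,2)$. There are $c,C>0$ such that, for all sufficiently large $m$,*

$$\inf_{0\le k\le\infty}\mathrm{It}(A_k;\alpha,\omega)\ge c\,m,\qquad\inf_{\Gamma\ \mathrm{admissible}}\mathrm{It}(\Gamma A;\alpha,\omega)\le C\,m^{2/3}.$$

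**Proof.** The upper bound follows from (5) and (10) with $K=m^{1/3}$.

Let $X$ be the span of all the $v(s)$. The matrix $(v(\sigma_i)_j)$ is a multiple of the Gram matrix of the vectors $(k(\sigma_j,\zeta_l))_l$. The first two of these vectors are not proportional, so $\dim X\ge2$.

As $m\to\infty$, the matrix $A^tA/m$ tends to $\int_0^1v(s)v(s)^t\,ds$, which is positive definite on $X$. Hence, for large $m$, $R(A^t)=X$ and $\kappa(A)$ is bounded. The rows of $A_k$ are the images of the $v(s_i)$ under $(A^+A_k)^t$. This is an invertible map of $X$ with condition number at most $\kappa(A)\kappa(A_k)\le\kappa(A)^2$.

The curve $v$ is smooth and does not vanish. Consecutive rows of $A_k$ therefore make angles $O(1/m)$, uniformly in $k$. By Lemma 3(i), $1-\|\tilde Q\|^2=O(1/m)$. Finally, $v(s)=v(1-s)$, so the list of rows equals its reversal. Thus $\tilde Q$ is symmetric, and $\rho(\tilde Q)=\|\tilde Q\|$. ∎

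**Remark 5** The experiments in [8] concern a regularized version of this problem. For $n=9$, $\omega=1$ and $m=17,33,65,129,257,513$, they report $7,15,29,58,116,230$ iterations after Kovarik's preconditioning. This is the linear growth that Proposition 3 establishes for the unregularized matrix.
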